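# A Square Root Law for the Youla Parameter in the MIMO $\mathcal H_2/\ell_1$ Problem without Unit Circle Zeros

Claude

*Autonomous unpublished manuscript*

## Abstract

The MIMO $\mathcal H_2/\ell_1$ problem can be solved without zero interpolation by imposing a sufficiently large bound $\alpha$ on the $\ell_1$ norm of the Youla parameter. We study how large $\alpha$ must be when the $\ell_1$ channel is rational and its map from Youla parameter to closed loop has full column rank on the unit circle. Let $d$ be the order of this map, and $\kappa$ the ratio of its impulse response norm to its least gain. For normalized data and fixed input and output dimensions, a level proportional to $\sqrt\kappa\,d^{1/2-1/(16\kappa)}$ suffices, wherever the poles and zeros lie. For $\kappa\le d$, scalar minimum phase examples match this up to the value of the constant $1/16$ and a factor $O(\log^{1/4}(ed))$. For $d^{\epsilon}\le\kappa\le d$ they match it up to a factor depending only on $\epsilon$. For scalar channels with $n$ unstable zeros, we also show that the worst case $\ell_1$ condition number of the best Youla parametrization is exactly $(2n+1)^2$.

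## 1 Introduction

Controller design with both an $\mathcal H_2$ and an $\ell_1$ specification is an infinite dimensional convex problem in the Youla parameter $Q$. Building on [6], Salapaka, Khammash and Dahleh [10] added a constraint $\|Q\|_1\le\alpha$ and obtained converging lower bounds that need no zero interpolation. Their method solves the original problem once the added constraint is redundant. To find such an $\alpha$, they divide out the unstable zeros one at a time, paying a factor $(1-|a|)^{-1}$ for a zero at $a$. The zeros thus return in the choice of $\alpha$. It is natural to ask how far this estimate can be improved if only the order, the impulse response norm and the least gain are used.

This is a quantitative form of Wiener's lemma. Let $W$ be scalar and of order $d$, with $\|W\|_1\le\kappa$ and gain at least one on the unit circle. In [8] it was shown that for $\kappa<2$ the $\ell_1$ norm of the inverse is bounded in terms of $\kappa$ alone. For $\kappa\ge2$ there is no such bound; see [7], which also gives the history. We know of two general estimates involving the order. The Hankel singular value bound of [3] gives $2d+1$. An inequality of Baranov and Zarouf, shown to be sharp in [1], grows like $\sqrt d$, but its constant diverges as the poles of the inverse approach the circle.

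In this paper we prove a square root bound that is uniform in the poles and zeros, and show that it is nearly optimal. Let $A(\kappa,d)$ be the worst case norm of the inverse, defined for matrix systems in Section 3. For $1\le\kappa\le d$ we prove

$$
c\,\Lambda^{-1/4}\sqrt\kappa\;d^{\frac12-\frac C\kappa}\ \le\ A(\kappa,d)\ \le\ C\sqrt\kappa\;d^{\frac12-\frac1{16\kappa}},\qquad \Lambda=\min\{\kappa,\log(ed/\kappa)\}. \tag{1}
$$

Thus for large fixed $\kappa$ the growth exponent in $d$ is $\frac12-\Theta(1/\kappa)$. For $d^\epsilon\le\kappa\le d$ the order of $A(\kappa,d)$ is exactly $\sqrt{\kappa d}$, with constants depending on $\epsilon$. In particular, the linear growth allowed by [3] can occur only when $\kappa$ is itself at least proportional to $d$. The lower bounds come from plants with no unstable zeros, for which zero interpolation imposes no conditions at all.

Section 2 collects notation and three lemmas. Section 3 relates the choice of $\alpha$ to $A(\kappa,d)$. Section 4 proves the bounds and examines what a change of parametrization can achieve. Section 5 records what remains open.

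## 2 Preliminaries

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. Logarithms are natural.

### 2.1 System preliminaries

All impulse responses are real. For a matrix or a Hilbert space operator, $|M|$ is the operator norm and $|M|_{HS}$ is the Hilbert–Schmidt norm. For a summable matrix sequence $F$ on $\mathbb Z$ we put

$$
\hat F(\lambda)=\sum_tF(t)\lambda^t,\quad \|F\|_A=\sum_t|F(t)|,\quad \|F\|_1=\max_i\sum_{j,t}|F_{ij}(t)|,\quad \|F\|_\infty=\max_{|\lambda|=1}|\hat F(\lambda)|.
$$

For scalar sequences $\|F\|_A=\|F\|_1$. As in [4], $\ell_1$ denotes the summable *causal* sequences, so unstable zeros are those in the open unit disc. The *order* of a rational element of $\ell_1$ is its McMillan degree, which equals the rank of the Hankel matrix $[F(i+j-1)]_{i,j\ge1}$.

If $\hat W$ has full column rank on the unit circle, $W^\dagger$ denotes the sequence on $\mathbb Z$ whose transform there is $(\hat W^*\hat W)^{-1}\hat W^*$. It is summable by Wiener's lemma, and it is a left inverse of $W$ under convolution. The following facts are standard; see [3, 9].

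**Lemma 1** *Let $W\in\ell_1$ have order at most $d$. Then $\|W\|_A\le(2d+1)\|W\|_\infty$. If $\hat W^*\hat W\succeq I$ on the unit circle, then*

$$
\|W^\dagger\|_A\le6d+1,\qquad \sum_t|t|\,|W^\dagger(t)|_{HS}^2\le3d .
$$

**Proof:** Let $T_F$ be convolution by $F$ on $\ell_2(\mathbb Z)$, let $P$ project onto $t\ge0$, and set $K_F=PT_F-T_FP$. Up to signs, $K_F$ is the direct sum of the Hankel operators $[F(\pm(i+j-1))]$. Hence

$$
|K_F|\le\|F\|_\infty,\qquad |K_F|_{HS}^2=\sum_t|t|\,|F(t)|_{HS}^2 .
$$

Each $F(t)$ with $t\ne0$ lies on the diagonal or first superdiagonal of one of these Hankel matrices. The sum of the block norms along a diagonal is at most the trace norm. Therefore $\|F\|_A\le(1+2\operatorname{rank}K_F)\|F\|_\infty$.

The rank of $K_F$ is subadditive under products of transforms, and is unchanged by taking adjoints or inverses. Since $\operatorname{rank}K_W\le d$, we get $\operatorname{rank}K_{W^\dagger}\le3d$. Finally, $\|W^\dagger\|_\infty\le1$. ∎

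### 2.2 Mathematical preliminaries

**Definition 1 (Moderate weights)** *A function $v:(0,\infty)\to(0,\infty)$ is moderate if $v(x)\le\max\{x/y,y/x\}^{1/4}v(y)$ for all $x,y>0$. For such $v$ let*

$$
\mathcal E_v(F)=\sum_{t\ne0}\frac{|t|\,|F(t)|_{HS}^2}{v(|t|)^2}.
$$

The next lemma is a form of Beurling's contraction principle [2].

**Lemma 2** *Let $v$ be moderate. Suppose $|\hat F(\lambda)-\hat F(\lambda')|_{HS}\le L|\hat G(\lambda)-\hat G(\lambda')|_{HS}$ for all $\lambda,\lambda'$ on the unit circle. Then $\mathcal E_v(F)\le CL^2\mathcal E_v(G)$.*

**Proof:** By Parseval's identity,

$$
\int_0^\infty\!\!\int_0^{2\pi}\frac{|\hat F(e^{i(\theta+h)})-\hat F(e^{i\theta})|_{HS}^2}{h^2v(1/h)^2}\,\frac{d\theta}{2\pi}\,dh
=\sum_{t\ne0}|t|\,|F(t)|_{HS}^2\int_0^\infty\frac{4\sin^2(x/2)}{x^2v(|t|/x)^2}\,dx .
$$

The ratio $v(|t|/x)^2/v(|t|)^2$ lies between $\max\{x,1/x\}^{-1/2}$ and $\max\{x,1/x\}^{1/2}$. So the right side lies between $c\,\mathcal E_v(F)$ and $C\mathcal E_v(F)$. Now compare the left sides for $F$ and $G$. ∎

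We identify a real sequence $a$ on $\mathbb Z_N$ with the polynomial $\hat a(\lambda)=\sum_{t=0}^{N-1}a(t)\lambda^t$. Products, inverses and exponentials of such sequences refer to cyclic convolution. They act pointwise on the values of $\hat a$ at the $N$th roots of unity.

**Lemma 3** *For a summable scalar sequence $g$ on $\mathbb Z$, define $g_r$ on $\mathbb Z_N$ by $g_r(x)=\sum_{t\equiv x}r^{|t|}g(t)$. If $0\le r_0<\dots<r_J<1$, then*

$$
|g(0)|+\sum_{j=1}^J\|g_{r_j}-g_{r_{j-1}}\|_1\le\|g\|_1 .
$$

**Proof:** The sum $\sum_j|r_j^{|t|}-r_{j-1}^{|t|}|$ is zero for $t=0$ and at most one otherwise. ∎

As in [3], we use all-pass functions with widely separated real poles. For $J\ge1$ and $0<h<1$ put

$$
B_h(\lambda)=\prod_{i=1}^J\frac{1-h^{2i}-\lambda}{1-(1-h^{2i})\lambda},\qquad r_j=1-h^{2j+1}\quad(0\le j\le J).
$$

As $h\to0$, the $i$th factor at $r_j$ tends to $-1$ if $i\le j$ and to $1$ otherwise. Thus

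$$
B_h(r_j)\to(-1)^j,\qquad B_h(0)\to1. \tag{2}
$$

By Lemma 1, the impulse response of $B_h$ has $\ell_1$ norm at most $2J+1$.

## 3 Problem statement

In the notation of [10], the achievable closed loop maps are $H-U*Q*V$ with $Q\in\ell_1^{n_u\times n_y}$. The design problem is

$$
\mu=\inf\big\{\|H^{22}-U^2*Q*V^2\|_2^2\ :\ \|H^{11}-U^1*Q*V^1\|_1\le\gamma\big\}. \tag{3}
$$

The auxiliary problem adds the constraint $\|Q\|_1\le\alpha$, and its value is $\nu$. We call $\alpha$ *redundant* if every $Q$ feasible for (3) satisfies this constraint. In that case $\nu=\mu$.

We assume that $U^1$ and $V^1$ are rational. As in the discussion of redundancy in [10], we also assume that $\hat U^1$ has full column rank and $\hat V^1$ has full row rank on the unit circle. Let $p$ be the number of rows of $U^1$, and define

$$
\hat W=(\hat V^1)^T\otimes\hat U^1,\qquad\text{so that}\qquad \operatorname{vec}(U^1*Q*V^1)=W*\operatorname{vec}Q .
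$$

Choose $\delta>0$, $\kappa\ge1$ and an integer $d\ge1$ with

$$
\hat W^*\hat W\succeq\delta^2I\ \text{ on the unit circle},\qquad \|W\|_A\le\kappa\delta,\qquad \operatorname{order}(W)\le d. \tag{4}
$$

The order of $W$ is at most $n_y\operatorname{order}(U^1)+p\operatorname{order}(V^1)$. None of these data requires locating a zero.

**Definition 2** *$A(\kappa,d)$ is the supremum of $\|W^\dagger\|_A$ over all rational matrix sequences $W\in\ell_1$, of any dimensions, that satisfy (4) with $\delta=1$.*

The following lemma shows that this quantity governs the choice of $\alpha$.

**Lemma 4** *(a) Under (4), every $\alpha\ge p\sqrt{n_y}\,(\gamma+\|H^{11}\|_1)\,\delta^{-1}A(\kappa,d)$ is redundant.*

*(b) Let $W\in\ell_1$ be scalar and rational, with no zeros in the closed unit disc. Consider the plant*

$$
z_1=z_2=w_1+w_2-W*u,\qquad y=w_1+w_2,
$$

*with $H^{11}=H^{22}=1$, $U^1=U^2=W$ and $V^1=V^2=1$. If $0<\gamma<1$, then $\mu=0$, but the auxiliary problem is infeasible for $\alpha<(1-\gamma)\|W^\dagger\|_1$.*

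**Proof:** (a) Let $Q$ be feasible and let $R=U^1*Q*V^1$. Then $\|R\|_1\le\gamma+\|H^{11}\|_1$ and $\operatorname{vec}Q=W^\dagger*\operatorname{vec}R$. Hence

$$
\|Q\|_1\le\sqrt{n_y}\sum_t|Q(t)|_{HS}\le\sqrt{n_y}\,\|W^\dagger\|_A\sum_t|R(t)|_{HS}\le p\sqrt{n_y}\,\|W^\dagger\|_A\|R\|_1 .
$$

By scaling, $\|W^\dagger\|_A\le\delta^{-1}A(\kappa,d)$.

(b) The choice $Q=W^\dagger$ is causal and gives zero closed loop. For any feasible $Q$, the Neumann series gives $\|(W*Q)^{-1}\|_1\le(1-\gamma)^{-1}$. Now use $W^\dagger=Q*(W*Q)^{-1}$. ∎

## 4 Lower and upper bounds on the Youla parameter

### 4.1 Lower bounds

Call a real sequence $a$ on $\mathbb Z_N$ *admissible* if $\operatorname{Re}\hat a(\omega)\ge1$ whenever $\omega^N=1$. For such $a$ put

$$
\Delta(a)=\|a^{-1}-(a+1)^{-1}\|_1 .
$$

We build a system that alternates between $a$ and $a+1$ on $J$ separated time scales. Each alternation costs $N$ states and a bounded amount of $\ell_1$ norm, and contributes about $\Delta(a)$ to the norm of the inverse.

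**Lemma 5** *For every admissible $a$ and every $J\ge1$ there is a scalar $W\in\ell_1$, of order at most $(J+1)N$, such that $|\hat W|\ge1$ on the closed unit disc and*

$$
\|W\|_1\le15\|a\|_1+5J+15,\qquad \|W^\dagger\|_1\ge J\Delta(a)/10 .
$$

**Proof:** Let $L=\|a\|_1+1\ge2$ and $\varphi(\lambda)=(1-\lambda^N)/\varepsilon$. Then $\operatorname{Re}\varphi\ge0$ on the closed disc. The part of the closed disc where $\operatorname{Re}\hat a\le1/2$ is compact and contains no $N$th root of unity. Fix $\varepsilon>0$ so small that $|\varphi|\ge2$ there. Define

$$
\psi(\lambda)=\frac{1+B_h(\lambda^N)}2,\qquad Z=L\varphi+\hat a+\psi,\qquad \hat W=\frac{5Z}{1+\varphi}.
$$

On the closed disc, $\operatorname{Re}\psi\ge0$ and $|\hat a+\psi|\le L$. At each point, either $\operatorname{Re}Z\ge1/2$, or $|\varphi|\ge2$ and so $|Z|\ge L$. Thus $|Z|\ge1/2$ everywhere, and

$$
|1+\varphi|\le2+|Z|/L\le5|Z| .
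$$

This gives $|\hat W|\ge1$. Next write

$$
\hat W/5=L+\frac{\varepsilon}{1+\varepsilon-\lambda^N}\,(\hat a+\psi-L).
$$

The fraction has $\ell_1$ norm one, and $\psi$ has $\ell_1$ norm at most $J+1$. The bound on $\|W\|_1$ follows. Over a common denominator, both numerator and denominator have degree at most $(J+1)N$.

Finally let $g=W^\dagger$, which is causal, and let $\rho_j=r_j^{1/N}$. At an $N$th root of unity $\omega$, the transform of $g_{\rho_j}$ is $1/\hat W(\rho_j\omega)$. Let $h\to0$ with $\varepsilon$ fixed. By (2), $5g_{\rho_j}$ tends to $(a+1)^{-1}$ for even $j$ and to $a^{-1}$ for odd $j$. Lemma 3 gives $\liminf_{h\to0}\|g\|_1\ge J\Delta(a)/5$, so a small $h$ will do. ∎

It remains to make $\Delta(a)$ nearly as large as $\sqrt N$ while keeping $\|a\|_1$ small. We use sums of nearly independent sinusoids, a classical source of examples in the Wiener algebra [5], together with a fourth moment estimate.

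**Lemma 6** *Let $N\ge3$ be odd, and let $m$ be even with $600\log N\le m\le602\log N$.*

*(a) For $0<s\le1$ there is an admissible $a$ with $\|a\|_1\le1+sm$ and $\Delta(a)\ge c\,e^{-1/s}m^{-1/4}\sqrt N$.*

*(b) For each integer $k\ge1$ there is an admissible $a$ with $\|a\|_1\le2+e^{m/(4k)}$ and $\Delta(a)\ge c\,4^{-k}\sqrt N$.*

**Proof:** Choose $n_1,\dots,n_m$ independently and uniformly in $\mathbb Z_N$, and put

$$
X(x)=\sum_{j=1}^m\sin(2\pi n_jx/N),\qquad x\in\mathbb Z_N .
$$

There is a real sequence $b$ with $\hat b(e^{2\pi ix/N})=iX(x)$ and $\|b\|_1\le m$. For a finite positive measure $\rho$ on $[0,\infty)$, let $f_\rho$ be the real sequence with transform $\int e^{-i\tau X(x)}d\rho(\tau)$. Let $\sigma$ be a probability measure on $[1/5,1/4]$. Hölder's inequality with exponents $2,4,4$ gives

$$
\mathbb E\|f_\rho\|_1\ \ge\ \frac{(\mathbb E\langle f_\rho,f_\sigma\rangle)^2}{(\mathbb E\|f_\rho\|_2^2)^{1/2}\,(\mathbb E\|f_\sigma\|_4^4)^{1/2}} . \tag{5}
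$$

*The inner product.* Put $\chi_x(y)=\mathbb E\cos\big(y\sin(2\pi n_1x/N)\big)$. By Parseval's identity, symmetry and independence,

$$
\mathbb E\langle f_\rho,f_\sigma\rangle=\frac1N\sum_x\iint\chi_x(\tau-\tau')^m\,d\rho(\tau)\,d\sigma(\tau'). \tag{6}
$$

The integrand is nonnegative because $m$ is even. Since $\chi_x(y)\ge1-y^2/4$, it is at least $3/4$ when $|\tau-\tau'|\le m^{-1/2}$.

*The fourth moment.* In the same way,

$$
\mathbb E\|f_\sigma\|_4^4=N^{-3}\!\!\sum_{x_1+\dots+x_4=0}\int(\mathbb E\cos S)^m\,d\sigma^{\otimes4}(\tau),\qquad S=\sum_{i=1}^4\tau_i\sin(2\pi n_1x_i/N).
$$

For $1\le y\le(N-1)/2$ let $\xi_y=\sum_{x_i=y}\tau_i-\sum_{x_i=-y}\tau_i$. Orthogonality gives $\mathbb ES^2=\frac12\sum_y\xi_y^2$. Since $|S|\le1$, we have $0\le\cos S\le1-S^2/3$. Hence the integrand is at most $\exp(-\frac m6\sum_y\xi_y^2)$.

If some $y$ and $-y$ occur unequally often among the $x_i$, then $|\xi_y|\ge\frac25-\frac14=\frac3{20}$. These quadruples contribute at most $e^{-3m/800}\le N^{-2}$ in total. The others are rearrangements of $(y,-y,y',-y')$ with $y,y'\in\mathbb Z_N$, and there are at most $3N^2$ of them. Thus

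$$
\mathbb E\|f_\sigma\|_4^4\le4/N . \tag{7}
$$

Suppose now that $\sigma$ is uniform on $[1/5,1/4]$. All but $O(N)$ of these paired quadruples have $y,y'\ne0$ and $y\ne\pm y'$. For each such quadruple the integral is at most $\big(\iint e^{-m(\tau-\tau')^2/6}d\sigma\,d\sigma\big)^2\le C/m$. As $m\le CN$, we obtain

$$
\mathbb E\|f_\sigma\|_4^4\le C/(Nm). \tag{8}
$$

*Part (a).* Take $a=1+sb$, which is admissible, and take $\sigma$ uniform. Then $a^{-1}-(a+1)^{-1}=f_\rho$, where $\rho$ has density $s^{-1}(e^{-\tau/s}-e^{-2\tau/s})$. This density is at least $c\,e^{-1/(3s)}$ on $[1/5,1/3]$. Restricting (6) to $\tau'\le\tau\le\tau'+m^{-1/2}$ gives

$$
\mathbb E\langle f_\rho,f_\sigma\rangle\ge c\,e^{-1/(3s)}m^{-1/2}.
$$

For the second moment we use Esseen's argument. If $x\ne0$ and $|y|\le1$, then $0\le\chi_x(y)\le1-y^2/6$. The function $z\mapsto\int_{-1}^1(1-|y|)e^{iyz}dy$ is nonnegative and exceeds $1/2$ on $[-1,1]$. So for $x\neq0$ and every real $z_0$,

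$$
\Pr(|X(x)-z_0|\le1)\le2\int_{-1}^1e^{-my^2/6}dy\le Cm^{-1/2}.
$$

The squared modulus of the transform of $f_\rho$ is at most $(1+s^2X^2)^{-1}$. Summing over unit intervals, and allowing $1/N$ for $x=0$, we get $\mathbb E\|f_\rho\|_2^2\le C/(s\sqrt m)$. By (5) and (8),

$$
\mathbb E\Delta(a)\ge c\,s^{1/2}e^{-2/(3s)}m^{-1/4}\sqrt N\ge c\,e^{-1/s}m^{-1/4}\sqrt N .
$$

*Part (b).* Take $a=2-\exp(-b/(4k))$, which is admissible and has the stated norm bound. Then $a^{-1}-(a+1)^{-1}=f_\rho$, where $\rho$ has mass $2^{-j-1}-3^{-j-1}$ at $j/(4k)$ for each $j\ge0$. Its total mass is $1/2$, so $\|f_\rho\|_2\le1$. Let $\sigma$ be the unit mass at $1/4$. The term $j=k$ in (6) gives $\mathbb E\langle f_\rho,f_\sigma\rangle\ge2^{-k-2}$. By (5) and (7), $\mathbb E\Delta(a)\ge c\,4^{-k}\sqrt N$.

In both parts, some choice of $n_1,\dots,n_m$ attains at least the expectation. ∎

**Theorem 1** *Let $1\le\kappa\le d$ and $\Lambda=\min\{\kappa,\log(ed/\kappa)\}$. There is a scalar $W\in\ell_1$ of order at most $d$, with $\|W\|_1\le\kappa$ and $|\hat W|\ge1$ on the closed unit disc, such that*

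$$
\|W^\dagger\|_1\ge c\,\Lambda^{-1/4}\sqrt\kappa\;d^{\frac12-\frac C\kappa}.
$$

*If moreover $\kappa\ge d^\epsilon$ with $\epsilon>0$, then $W$ can be chosen with $\|W^\dagger\|_1\ge c_\epsilon\sqrt{\kappa d}$, where $c_\epsilon>0$ depends only on $\epsilon$.*

**Proof:** If $\kappa<900$, take $W=1$. The first claim then holds with $C\ge450$ and $c\le1/30$. The second holds because $d<900^{1/\epsilon}$.

Let $\kappa\ge900$. Put $J=\lfloor\kappa/20\rfloor$, and let $N$ be the largest odd integer not exceeding $d/(J+1)$. Then $8d/\kappa\le N\le20d/\kappa$, so $J\sqrt N\ge c\sqrt{\kappa d}$. Choose $m$ as in Lemma 6. It satisfies $m\le602\log d$ and $m\le C\log(ed/\kappa)$.

For any admissible $a$ with $\|a\|_1\le2+\kappa/30$, Lemma 5 yields $W$ of order at most $d$ with $\|W\|_1\le45+3\kappa/4\le\kappa$.

For the first claim use Lemma 6(a) with $s=\min\{1,\kappa/(30m)\}$. This gives

$$
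\|W^\dagger\|_1\ge c\sqrt{\kappa d}\;e^{-30m/\kappa}m^{-1/4}.
$$

We have both $m^{-1/4}\ge c\log^{-1/4}(ed/\kappa)$ and $m^{-1/4}\ge\kappa^{-1/4}e^{-m/\kappa}$. Since $e^{-m/\kappa}\ge d^{-602/\kappa}$, the claim follows.

For the second claim use Lemma 6(b) with $k=\lceil301/\epsilon\rceil$. Then $e^{m/(4k)}\le d^{\epsilon/2}\le\sqrt\kappa\le\kappa/30$, and $\|W^\dagger\|_1\ge c\,4^{-k}\sqrt{\kappa d}$. ∎

Apply Lemma 4(b) with $\gamma=1/2$ to these systems. The original problem has value zero, yet the auxiliary problem is infeasible whenever $\alpha$ is below half the bound in Theorem 1.

### 4.2 Upper bounds

A system of order $d$ may be active on arbitrarily many time scales, but its $\ell_1$ norm limits the number on which it can be large. We measure this by the envelope

$$
\eta(x)=\sum_{t\ge1}|W(t)|\min\{t/x,\,x/t\}^{1/4},\qquad x>0 .
$$

If $\hat W$ is not constant, $\eta$ is a moderate weight. For every integer $t\ge1$ we have $\sum_{j\ge1}j^{-1}\min\{t/j,j/t\}^{1/4}\le8$. Hence

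$$
\sum_{j\ge1}\frac{\eta(j)}j\le8\|W\|_A . \tag{9}
$$

The next lemma says that the order still controls the Hankel energy after each scale is divided by its own size.

**Lemma 7** *If $W\in\ell_1$ has order at most $d$ and $\hat W$ is not constant, then $\mathcal E_\eta(W)\le288\,d$.*

**Proof:** Write $\mathcal E=\mathcal E_\eta(W)$. It is finite, since $W$ decays exponentially and $\eta(t)\ge\eta(1)t^{-1/4}$. The block matrix

$$
\Gamma=\left[\frac{W(i+j-1)}{\sqrt{\eta(i)\eta(j)}}\right]_{i,j\ge1}
$$

is a diagonal rescaling of the Hankel matrix, so its rank is at most $d$. By moderation and the Cauchy–Schwarz inequality,

$$
\sum_{i+j-1=t}\frac{\eta(t)^2}{\eta(i)\eta(j)}\le\sum_{i+j-1=t}\Big(\frac{t^2}{ij}\Big)^{1/4}\le\sum_{i=1}^t\sqrt{t/i}\le2t .
$$

Thus $|\Gamma|_{HS}^2\le2\mathcal E$.

Let $Y$ agree with $\Gamma$ on the blocks with $j/2\le i\le2j$, and vanish elsewhere. At least $t/3$ such blocks lie on the antidiagonal $i+j-1=t$, and they satisfy $t/3\le i,j\le t$. Therefore $|Y|_{HS}^2\ge\mathcal E/(3\sqrt3)\ge\mathcal E/6$.

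The sum of the block norms in row $i$ of $Y$ is at most

$$
\frac{2^{1/8}}{\eta(i)}\sum_{t=i}^{3i}|W(t)|\le2^{1/8}3^{1/4}<2 .
$$

The same holds for columns, so $|Y|\le2$ by the Schur test. The trace norm of $\Gamma$ is at most $\sqrt d\,|\Gamma|_{HS}$. Consequently

$$
\mathcal E/6\le|Y|_{HS}^2=\operatorname{tr}(Y^*\Gamma)\le2\sqrt{2d\,\mathcal E},
$$

which gives $\mathcal E\le288\,d$. ∎

**Theorem 2** *For all $\kappa\ge1$ and $d\ge1$,*

$$
A(\kappa,d)\le C\min\Big\{d,\ \sqrt\kappa\;d^{\frac12-\frac1{16\kappa}}\Big\}.
$$

*Hence, under (4), $\nu=\mu$ whenever*

$$
\alpha\ge C\,p\sqrt{n_y}\;\frac{\gamma+\|H^{11}\|_1}{\delta}\,\min\Big\{d,\ \sqrt\kappa\;d^{\frac12-\frac1{16\kappa}}\Big\}.
$$

**Proof:** Let $W$ satisfy (4) with $\delta=1$, and put $G=W^\dagger$. The bound $Cd$ is in Lemma 1. If $\hat W$ is constant then $\|G\|_A\le1$, so assume it is not.

*The square root bound.* For matrices $M_1,M_2$ of full column rank, the pseudoinverses satisfy the identity [11]

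$$
M_2^\dagger-M_1^\dagger=-M_2^\dagger(M_2-M_1)M_1^\dagger+(M_2^*M_2)^{-1}(M_2-M_1)^*(I-M_1M_1^\dagger).
$$

So, in Hilbert–Schmidt norm, the increments of $\hat G$ on the circle are at most twice those of $\hat W$. Lemmas 2 and 7 give $\mathcal E_\eta(G)\le Cd$, and Lemma 1 gives $\mathcal E_1(G)\le3d$. The weight $v=\min\{1,\eta\}$ is moderate and satisfies $v^{-2}\le1+\eta^{-2}$. Therefore $\mathcal E_v(G)\le Cd$.

Suppose the increments of some $\hat F$ are at most $L$ times those of $\hat G$. Since $v^2\le\eta$, the Cauchy–Schwarz inequality, Lemma 2 and (9) give

$$
\sum_{t\ne0}|F(t)|\le\mathcal E_v(F)^{1/2}\Big(2\sum_{t\ge1}\frac{v(t)^2}t\Big)^{1/2}\le CL\sqrt{\kappa d}. \tag{10}
$$

In particular $\|G\|_A\le C\sqrt{\kappa d}$.

*The gain in the exponent.* Let $k=\lfloor(\log d)/(8\kappa)\rfloor$. If $k\le2$, then $d^{1/(16\kappa)}\le e^{3/2}$ and the preceding bound suffices. For $k\ge3$ consider the entire function

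$$
q(x)=\Big(\frac{\sin2\sqrt x}{2\sqrt x}\Big)^k=1+\sum_{j\ge1}q_jx^j ,
$$

and define $\hat F=q(\hat W^*\hat W)\hat G$ on the circle. Then $\hat G-\hat F=-\sum_{j\ge1}q_j(\hat W^*\hat W)^{j-1}\hat W^*$, so

$$
\|G-F\|_A\le\sum_{j\ge1}|q_j|\kappa^{2j}\le\Big(\frac{\sinh2\kappa}{2\kappa}\Big)^k\le e^{2\kappa k}\le d^{1/4}. \tag{11}
$$

Since $(\hat W^*\hat W)^{-1}=\hat G\hat G^*$, we may write $\hat F=\phi(\hat G\hat G^*)\hat G$, where $\phi(y)=q(1/y)$ for $0<y\le1$. With $s=y^{-1/2}\ge1$,

$$
|\phi(y)|\le2^{-k},\qquad |\phi'(y)|\le k(2s)^{1-k}\cdot\frac3{2s}\cdot\frac{s^3}2\le\frac{3k}2\,2^{-k}.
$$

A scalar Lipschitz function acts on Hermitian matrices with the same Lipschitz constant in Hilbert–Schmidt norm, as one sees by expanding in the two eigenbases. Since $|\hat G|\le1$, the increments of $\hat G\hat G^*$ are at most twice those of $\hat G$. Hence (10) applies to $F$ with

$$
L=(3k+1)2^{-k}\le Ce^{-(k+1)/2}\le C\,d^{-1/(16\kappa)} .
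$$

Adding (10), (11) and $|F(0)|\le1$ proves the bound on $A(\kappa,d)$. The statement about $\alpha$ follows from Lemma 4(a). ∎

Theorems 1 and 2 together give (1).

They also show that $U^1$ and $V^1$ should be inverted jointly. Fix a large $\kappa$, and let $U^1$ and $V^1$ both equal the system of Theorem 1. The product of the norms of their inverses is at least $c\,d^{1-C/\kappa}$. Their cascade has order at most $2d$ and norm at most $\kappa^2$, so its inverse has norm at most $C\kappa\sqrt d$. Multiplying the norms of the two one-sided inverses can therefore overestimate the required $\alpha$ by a factor of nearly $\sqrt d$.

### 4.3 Changing the parametrization

The results so far concern a given Youla parametrization. A minimum phase factor can be absorbed into $Q$, at the price of the factorization that the method of [10] is meant to avoid. We now determine the worst case for a scalar channel $H-W*Q$ when this freedom is allowed.

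A pair $(H',W')$ that describes the same closed loop maps must satisfy $W'*\ell_1=W*\ell_1$. Hence $W'=W*E$ for a *unit* $E$, meaning that $E$ and its inverse both lie in $\ell_1$. To remove the effect of rescaling $Q$, we use the condition number

$$
\operatorname{cond}(W')=\|W'\|_1\,\|W'^\dagger\|_1 .
$$

The corresponding quantity for the $\ell_2$ gain can always be made equal to one, by passing to the inner factor.

**Theorem 3** *Let $n\ge1$.*

*(a) Let $W\in\ell_1$ be scalar and rational, with no zeros on the unit circle and with $n$ zeros, counted with multiplicity, in the open disc. Then $\operatorname{cond}(W*E)\le(2n+1)^2$ for some unit $E$.*

*(b) For every $\epsilon>0$ there is such a $W$, of order $n$, with $\operatorname{cond}(W*E)\ge(2n+1)^2-\epsilon$ for every unit $E$, rational or not.*

*(c) Take $W$ from (b), any $H\in\ell_1$, and $\gamma>\gamma_0:=\inf_Q\|H-W*Q\|_1$. In every parametrization $(H',W')$ with $\|W'\|_1=1$, a redundant $\alpha$ satisfies $\alpha\ge((2n+1)^2-\epsilon)(\gamma-\gamma_0)$.*

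**Proof:** (a) Choose $E$ so that $\hat W\hat E$ is the real Blaschke product with the same $n$ zeros. Its norm is at most $2n+1$ by Lemma 1. Its inverse is its time reversal, which has the same norm.

(b) Take $\hat W=B_h$ with $J=n$, and replace $r_0$ by $0$. By (2) we still have $B_h(r_j)\to(-1)^j$. It is enough to consider units $E$ for which $W'=W*E$ has $\operatorname{cond}(W')\le(2n+1)^2$. Scale $E$ so that both $\|W'\|_1$ and $\|W'^\dagger\|_1$ are at most $2n+1$.

Then $|\hat E|$ and $1/|\hat E|$ are at most $2n+1$ on the circle, and hence on the disc. The function $\hat E$ is real and nonzero on $[0,1]$, so we may assume that $e_j=\hat E(r_j)>0$ for all $j$.

The Poisson integral of $|B_h-(-1)^j|^2$ at $r_j$ equals $2-2(-1)^jB_h(r_j)$, which tends to zero with $h$. So the Poisson integrals at $r_j$ of $B_h\hat E$ and of $\overline{B_h}/\hat E$ are

$$
(-1)^je_j+o(1)\qquad\text{and}\qquad(-1)^je_j^{-1}+o(1),
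$$

uniformly in $E$. For $N=1$, the number $g_r$ in Lemma 3 is the Poisson integral of $\hat g$ at $r$, and $g_0=g(0)$. That lemma now gives

$$
\|W'\|_1\ge e_0+\sum_{j=1}^n(e_{j-1}+e_j)-o(1),\qquad
\|W'^\dagger\|_1\ge e_0^{-1}+\sum_{j=1}^n(e_{j-1}^{-1}+e_j^{-1})-o(1).
$$

Each sum has $2n+1$ uniformly bounded terms, and the terms of one are the reciprocals of the terms of the other. By the Cauchy–Schwarz inequality, $\operatorname{cond}(W')\ge(2n+1)^2-o(1)$. Take $h$ small.

(c) Put $Q_k(t)=W'^\dagger(t-k)$ for $t\ge0$. As $k\to\infty$, $\|Q_k\|_1\to\|W'^\dagger\|_1$ and $\|W'*Q_k\|_1\to1$. If $\|H'-W'*Q\|_1=\gamma_1<\gamma$, then both parameters

$$
Q\pm(\gamma-\gamma_1)\,Q_k/\|W'*Q_k\|_1
$$

are feasible. A redundant $\alpha$ is at least half the distance between them. Let $k\to\infty$, then let $\gamma_1\to\gamma_0$, and apply (b). ∎

## 5 Conclusions

Under the rank assumptions of Section 3, the regularization level in the method of [10] can be chosen from the order, the impulse response norm and the least gain of the $\ell_1$ channel. For fixed $\kappa$ and fixed dimensions, the normalized level grows more slowly than $\sqrt d$, and no exponent below $1/2$ works for all $\kappa$. For $d^\epsilon\le\kappa\le d$ its worst case order is $\sqrt{\kappa d}$. For scalar channels with $n$ unstable zeros, no choice of parametrization improves the worst case condition number $(2n+1)^2$ of the inner factor.

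Two gaps remain in (1). We have not identified the best constant in the correction $\Theta(1/\kappa)$ to the exponent. We also do not know whether the factor $\Lambda^{-1/4}$ is needed when $\kappa$ grows more slowly than every power of $d$.
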